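\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}\medskip}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\mathrm{overlap}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Overlapped and Latent Trace Norms for Tensor-Based Learning with Correlated Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
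We study tensor-based regression and classification when the entries of the covariates are correlated. For independent standard Gaussian entries, it is known that the \emph{overlapped trace norm} needs order $n^{K-1}$ samples to recover a $K$-way tensor of side $n$ and bounded rank, as does the trace norm of a single mode. We show that correlation can separate these norms polynomially. We first describe the complexity of the overlapped norm ball for an arbitrary Gaussian covariance through one quantity, the \emph{core density} $D$. We then prove that recovery needs order $n+D$ samples when the weight tensor lies in directions of non-negligible variance. If the covariance is separable with mode-wise eigenvalues $i^{-a}$ and $a>1-2/K$, the threshold is $1+o(1)$ times the number of free parameters. In contrast, the \emph{latent trace norm}, the \emph{scaled latent trace norm}, and every single mode need $n^{K-1}$ samples under every nonsingular covariance. Finally, we give a polynomial range of sample sizes in which the overlapped classifier has vanishing error while all of these competitors stay at chance level, however they are tuned.
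\end{abstract}

\section{Introduction}
Videos and multichannel brain signals are tensors whose entries are strongly correlated, since neighboring pixels, frames, and electrodes carry similar values. A common way to learn a regressor or a classifier from such data is to penalize the weight tensor by a norm that promotes low multilinear rank. The main candidates are the \emph{overlapped trace norm} \citep{liu}, the \emph{latent trace norm} \citep{ts13}, the \emph{scaled latent trace norm} \citep{wst14}, and the trace norm of one unfolding chosen by cross validation.

\citet{wts15} compared all four. Their analysis assumes that the covariates are \emph{white}, that is, have independent standard Gaussian entries. For equal mode dimensions, their excess risk bounds always favor the latent norms. On their EEG data, however, the overlapped norm gave the best result for three of five subjects. The objective of this paper is to answer a question raised by this contrast: \emph{does the ranking of these norms depend on the covariance of the covariates, and through which property of the covariance?}

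For white covariates, the overlapped norm is well understood. For a $K$-way tensor of side $n$ and multilinear rank $(r,\ldots,r)$, order $rn^{K-1}$ samples are sufficient \citep{tshk11} and in general necessary \citep{mu}, although there are fewer than $r^K+Krn$ parameters. One unfolding attains the same order. This is a standard instance of the principle that a combination of norms is not much better than its best component \citep{oymak,kliesch}. \citet{ryc} allow dependent Gaussian covariates, but assume that the eigenvalues of the covariance are bounded above and below. Their bounds involve the Gaussian width of the white case and deteriorate with the condition number.

Away from the white case, \citet{mp13} gave covariance-dependent bounds for the matrix trace norm, and \citet{ss10} showed that non-uniform sampling can harm it. It is also known that prior information on the factors reduces the sample size, both for matrices \citep{eyw} and for tensor completion \citep{yuxi,ling}. These methods are given the prior information and are designed around it. The estimators studied here are the ordinary ones, and they are not given the covariance.

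In this paper, we show that the ranking depends strongly on the covariance. We introduce the \emph{core density} $D$, which is the largest variance per unit of rank carried by a product of mode subspaces. We first show that $D$ controls the complexity of the overlapped norm ball for every covariance. We then bound the recovery threshold from above and below in terms of $D$. The bounds match, without logarithmic factors, when the weight tensor is suitably aligned with the covariance. More specifically, for three-way tensors with mode-wise eigenvalues $i^{-a}$ and $a>1/3$, the overlapped norm recovers an aligned tensor of bounded multilinear rank $(r_1,r_2,r_3)$ from
\[
(1+o(1))(r_1+r_2+r_3)\,n
\]
samples. This is optimal including the constant, whereas the latent norms and all single modes need at least $n^2$ samples. Finally, we show that with too few samples the latent norms select the leading eigenvectors of the covariance whatever the labels are. Our lower bounds concern the estimators themselves, and so these separations are more than a comparison of upper bounds.

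The rest of the paper proceeds as follows. In Section~2, we set up the learning problem and define the core density. In Section~3, we bound the excess risk. In Section~4, we determine the sample size needed for regression, and in Section~5, we treat classification. Section~6 concludes. The proofs are given in the appendices.

\subsection*{Notation}
We fix $K\geq3$ and work in $\mathbb{R}^{n_1\times\cdots\times n_K}$, with $N=\prod_kn_k$, $n=\max_kn_k$, and $n_{\backslash k}=N/n_k$. The matrix $W_{(k)}\in\mathbb{R}^{n_k\times n_{\backslash k}}$ is the mode-$k$ unfolding of $\W$. The trace, spectral, and Frobenius norms are $\|\cdot\|_{\mathrm{tr}}$, $\|\cdot\|_{\op}$, and $\|\cdot\|_{\F}$. An $n_k\times n_k$ matrix $A_k$ also acts on tensors by $W_{(k)}\mapsto A_kW_{(k)}$, so matrices attached to different modes commute. The symbols $\tr A_k$ and $\rank A_k$ always refer to the $n_k\times n_k$ matrix. For a positive semidefinite operator $\Sigma$ on tensors, $\|\W\|_\Sigma^2=\langle\W,\Sigma\W\rangle$. The constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $K$. In asymptotic statements they may also depend on quantities that are declared fixed or bounded.

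\section{Learning with Correlated Tensor Covariates}
In this section, we describe the learning model, the norms, and the covariances that we consider.

\subsection{Problem Formulation}
We observe independent copies $(\X_i,y_i)$, $i=1,\ldots,m$, of a pair $(\X,y)$, where $\X$ is a centered Gaussian tensor with covariance $\Sigma$. We normalize $\|\Sigma\|_{\op}=1$. For a norm $\|\cdot\|_\star$ and a loss $l$, \citet{wts15} solve
\begin{equation}\label{eq:pen}
\min_{\W,b}\ \sum_{i=1}^m l(\langle\W,\X_i\rangle+b,y_i)+\lambda\|\W\|_\star
\end{equation}
and analyze its constrained form
\begin{equation}\label{eq:con}
\min_{\W}\ \sum_{i=1}^m l(\langle\W,\X_i\rangle,y_i)\quad\text{subject to}\quad\|\W\|_\star\leq B_0 .
\end{equation}

\subsection{Overlapped and Latent Trace Norms}
The overlapped trace norm and its dual are \citep{ts13}
\[
\|\W\|_{\ov}=\sum_{k=1}^K\|W_{(k)}\|_{\mathrm{tr}},\qquad
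\|\M\|_{\ov^*}=\min_{\sum_k\M^{(k)}=\M}\ \max_k\|M^{(k)}_{(k)}\|_{\op}.
\]
We treat its competitors together. For weights $\omega\in(0,\infty]^K$, not all infinite, the \emph{weighted latent trace norm} and its dual are
\[
\|\W\|_{\omega}=\min_{\sum_k\W^{(k)}=\W}\ \sum_{k=1}^K\omega_k\|W^{(k)}_{(k)}\|_{\mathrm{tr}},\qquad
\|\M\|_{\omega^*}=\max_k\frac{\|M_{(k)}\|_{\op}}{\omega_k},
\]
where $\omega_k=\infty$ forces $\W^{(k)}=0$. The choice $\omega_k=1$ gives the latent trace norm, and $\omega_k=1/\sqrt{n_k}$ gives the scaled latent trace norm. A single finite weight gives the trace norm of one mode.

\subsection{Core Density}
We define the \emph{core density} of $\Sigma$ as
\begin{equation}\label{eq:D}
D=\max_{s\geq1}\ \max_{J_1,\ldots,J_K}\ \frac{\tr(\Sigma J_1\cdots J_K)}{s},
\end{equation}
where $J_k$ ranges over the orthogonal projections of $\mathbb{R}^{n_k}$ of rank at most $s$. The numerator is $\E\|J_1\cdots J_K\X\|_{\F}^2$, the total variance of a Tucker core of $\X$ with sides at most $s$. For white covariates, $D=N/n$.

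We call $\Sigma$ \emph{separable} if $\Sigma=\Sigma_1\cdots\Sigma_K$, where $\Sigma_k$ acts on mode $k$ and has eigenvalues $1=\mu_{k,1}\geq\cdots\geq\mu_{k,n_k}>0$. In this case we write
\[
d_k(s)=\sum_{i\leq\min(s,n_k)}\mu_{k,i},\qquad d_k=\tr\Sigma_k,\qquad d_{\backslash k}=\prod_{j\neq k}d_j .
\]
The numerator of \eqref{eq:D} then factorizes, and $D=\max_s s^{-1}\prod_kd_k(s)$. Our main example is the \emph{power-law model}, in which $n_k=n$ and $\mu_{k,i}=i^{-a}$ for a fixed $a\in[0,1)$. Here
\begin{equation}\label{eq:power}
d_k\asymp n^{1-a},\qquad d_{\backslash k}\asymp n^{(K-1)(1-a)},\qquad D\asymp 1+n^{K(1-a)-1}.
\end{equation}

\section{Theoretical Risk Analysis}
In this section, we bound the excess risk for each norm. Let $R(\W)=\E\,l(\langle\W,\X\rangle,y)$ and
\[
w_\star=\big(\E\|\X\|_{\star^*}^2\big)^{1/2}.
\]
The next lemma is the usual Rademacher bound, which \citet{wts15} also use. All results of this section are proved in Appendix~A.

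\begin{lem}\label{lem:risk}
Let $l$ be $\Lambda$-Lipschitz in its first argument, with $\E|l(0,y)|<\infty$. If $\hat\W$ solves \eqref{eq:con} and $\|\W^0\|_\star\leq B_0$, then
$\E R(\hat\W)-R(\W^0)\leq2\Lambda B_0w_\star/\sqrt m$.
\end{lem}

To bound $w_{\ov}$, one has to split $\X$ among the modes. \citet{wts15} give all of $\X$ to one mode, and \citet{tshk11} give each mode a scalar multiple of $\X$. For correlated covariates, it is much better to send different directions to different modes. The value of the best linear splitting is governed by
\[
\tau=\sup\Big\{\tr\big(\Sigma\,(A_1^{-1}+\cdots+A_K^{-1})^{-1}\big):\ A_k\succ0,\ \sum_k\tr A_k\leq1\Big\},
\]
where $A_k$ acts on mode $k$.

\begin{thm}\label{thm:width}
For every covariance $\Sigma$,
\[
\frac{D}{K^2}\leq\tau\leq D\qquad\text{and}\qquad\sqrt\tau\leq w_{\ov}\leq\sqrt\tau+C\sqrt n .
\]
\end{thm}

Thus $w_{\ov}^2+n\asymp D+n$, and $w_{\ov}^2=(1+o(1))\tau$ whenever $D/n\to\infty$. The theorem is an operator analogue of the fact that a graph can be oriented with small out-degrees exactly when it has no dense subgraph \citep{hakimi}. Our proof borrows the level-set argument for the densest subgraph problem \citep{charikar}. The matrices $A_k$ are those of the variational form of the trace norm \citep{aep}.

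For separable covariances, the next theorem removes the additive term and covers all the norms.

\begin{thm}\label{thm:sep}
If $\Sigma$ is separable, then
\[
w_{\ov}^2\asymp D+\max_kd_k\qquad\text{and}\qquad w_\omega^2\asymp\max_k\frac{d_k+d_{\backslash k}}{\omega_k^2}.
\]
\end{thm}

Consider the power-law model and a tensor with $\|\W^0\|_{\F}\leq B$ and multilinear rank $(r,\ldots,r)$. With $B_0=\|\W^0\|_\star$, Lemma~\ref{lem:risk} gives excess risk bounds of order
\[
\Lambda B\sqrt{\frac{r\,(n^{1-a}+n^{K(1-a)-1})}{m}}\quad\text{(overlapped)},\qquad
\Lambda B\sqrt{\frac{r\,n^{(K-1)(1-a)}}{m}}\quad\text{(latent or one mode)}.
\]
They agree at $a=0$, and the first is polynomially smaller for every $a\in(0,1)$.

Without separability, the gap can be larger. Let $X_{ijk}=(F_{ij}+F'_{jk}+F''_{ki})/\sqrt{3n}$, where $F,F',F''$ are independent standard Gaussian $n\times n$ matrices. Sending the three terms to modes $1$, $2$, and $3$ gives $w_{\ov}^2\lesssim n$. On the other hand, multiplying an unfolding by the normalized all-ones vector gives $\E\|X_{(k)}\|_{\op}^2\geq n^2/3$ for every $k$. A ratio of order $n$ is the largest possible, because $\|\W\|_{\ov}\leq K\sqrt n\,\|W_{(k)}\|_{\mathrm{tr}}$ for all $\W$.

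\section{Sample Complexity of Tensor Regression}
In this section, $\Sigma$ is nonsingular and $y_i=\langle\W^0,\X_i\rangle+\nu_i$, where $\W^0\neq0$ and the noise vector $\nu$ is independent of the covariates. Without noise, the limit of \eqref{eq:pen} with the squared loss and no bias as $\lambda\to0$ is
\begin{equation}\label{eq:bp}
\min_{\W}\ \|\W\|_\star\quad\text{subject to}\quad\langle\W,\X_i\rangle=\langle\W^0,\X_i\rangle,\quad i=1,\ldots,m.
\end{equation}
Let $\mathsf N$ be the cone generated by the subdifferential of $\|\cdot\|_\star$ at $\W^0$, and put
\begin{equation}\label{eq:mstar}
m_\star=\E\min_{\Z\in\mathsf N}\|\X-\Z\|_{\Sigma^{-1}}^2 .
\end{equation}
The next lemma collects known facts \citep{crpw,almt,oth}, which say that $m_\star$ is the sample complexity. All results of this section are proved in Appendix~B.

\begin{lem}\label{lem:phase}
Let $t>0$ and $\delta=4\exp(-ct^2/(m_\star+t))$, where $c>0$ is an absolute constant. The probability that $\W^0$ is the unique solution of \eqref{eq:bp} is at least $1-\delta$ if $m\geq m_\star+t$, and at most $\delta$ if $m\leq m_\star-t$. Moreover, if $\sqrt{m-1}>\sqrt{m_\star}+t$, then with probability at least $1-2e^{-t^2/2}$, every solution of \eqref{eq:con} with the squared loss and $B_0=\|\W^0\|_\star$ satisfies
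\[
\|\hat\W-\W^0\|_\Sigma\leq\frac{2\|\nu\|_2(\sqrt{m_\star}+t)}{(\sqrt{m-1}-\sqrt{m_\star}-t)^2}.
\]
\end{lem}

\subsection{Overlapped Trace Norm}
Let $\W^0$ have multilinear rank $(r_1,\ldots,r_K)$, and let $r=\max_kr_k$. Let $P_k$ be the orthogonal projection onto the column space of $W^0_{(k)}$, and let $P=P_1\cdots P_K$. We use three quantities:
\[
p=\prod_kr_k+\sum_kr_k(n_k-r_k),\qquad
\kappa=\|P\Sigma^{-1}P\|_{\op},\qquad
r_{\mathrm e}=\frac{\|\W^0\|_{\ov}^2}{K^2\|\W^0\|_{\F}^2}.
\]
The first is the dimension of the manifold of tensors with this multilinear rank. The second measures alignment: it is small when the factors of $\W^0$ put little weight on directions of small variance. The third is an effective rank, and $1\leq r_{\mathrm e}\leq r$.

\begin{thm}\label{thm:main}
For every nonsingular $\Sigma$ and every $\W^0\neq0$,
\begin{align}
m_{\ov}&\leq p+C\kappa r\,(D+n+r^{K-1}),\label{eq:upA}\\
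m_{\ov}&\leq p+C\kappa r^2w_{\ov}^2,\label{eq:upB}\\
m_{\ov}+1&\geq\max(p,\,D/8).\label{eq:low}
\end{align}
If $D\geq r^{K-1}$, then also $m_{\ov}+1\geq r_{\mathrm e}D/8$.
\end{thm}

If all ranks equal $r$, then $\max(r^K,rn)\leq p\leq r^K+Krn$. Hence, when $\kappa$ and $r/r_{\mathrm e}$ are bounded, the theorem gives
\[
m_{\ov}+1\asymp r^K+rn+rD
\]
for every covariance. The known order $rn^{K-1}$ is the case $\Sigma=I$. Under these conditions, the overlapped norm is within a constant factor of the parameter count exactly when $D\lesssim n+r^{K-1}$. The lower bounds involving $D$ are obtained by restricting the argument of \citet{oymak} and \citet{mu} to the densest core. The main point is that the overlapped norm attains them.

\subsection{Latent Trace Norms}
The next theorem shows that no nonsingular covariance helps the latent norms in this way. It follows from a dimension count that is familiar for matrices.

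\begin{thm}\label{thm:latent}
Let $q=\min_k(n_k+n_{\backslash k})-1$. For every nonsingular $\Sigma$, every $\omega$, and every $\W^0\neq0$, we have $m_\omega+1\geq q$. If $m<q$, then almost surely $\W^0$ does not solve \eqref{eq:bp} for $\|\cdot\|_\omega$.
\end{thm}

The same proof applies to the trace norm of any reshaping of $\W$ into a matrix, with $q=2\sqrt N-1$. This includes the square norm of \citet{mu}.

\subsection{Power-Law Covariates}
Combining the above theorems with \eqref{eq:power} gives the following comparison.

\begin{cor}\label{cor:reg}
In the power-law model, let $n\to\infty$ with $r$ and $\kappa$ bounded. Then
\[
m_{\ov}\asymp n+n^{K(1-a)-1},\qquad\text{while}\qquad m_\omega\geq n^{K-1}\ \text{ for every }\omega.
\]
If $a>1-2/K$, then $m_{\ov}=(1+o(1))\,p=(1+o(1))(r_1+\cdots+r_K)\,n$.
\end{cor}

The constant in the last statement cannot be improved by any method. Indeed, if $m<p$, the implicit function theorem shows that the noiseless data are almost surely fitted by a $(p-m)$-dimensional family of tensors near $\W^0$ with the same multilinear rank. For $a>1-2/K$, Gaussian noise of variance $\sigma^2$, and $m\geq2p$, Lemma~\ref{lem:phase} gives the parametric rate $\|\hat\W-\W^0\|_\Sigma^2\lesssim\sigma^2p/m$ with high probability.

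The condition on $\kappa$ is a smoothness condition. For a rank-one tensor with unit factors $u_k$, written in the eigenbases of the $\Sigma_k$, we have $\kappa=\prod_k\sum_ii^au_{k,i}^2$. This is bounded if $|u_{k,i}|\lesssim i^{-\beta}$ for some $\beta>(1+a)/2$, so every coordinate may be nonzero. Some condition of this kind is necessary. If $\W^0$ is the product of the $j$th eigenvectors, then $\kappa=j^{aK}$, and we show in Appendix~B that
\begin{equation}\label{eq:kappa}
m_{\ov}+1\gtrsim\kappa\,n^{K(1-a)-1}.
\end{equation}
For $j=n$ this is again $n^{K-1}$. Note also that whitening each mode preserves the multilinear rank and raises $D$ to $n^{K-1}$. By \eqref{eq:low}, this preprocessing removes the entire gain.

\section{Tensor Classification}
Theorem~\ref{thm:latent} only rules out exact recovery. In this section, we show that the latent norms can fail even to find the direction of $\W^0$, which is all that a classifier needs. The proofs are in Appendix~C.

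We call $\hat\W$ a \emph{latent solution} if, for some weights $\omega$, it minimizes $\|\cdot\|_\omega$ among all tensors having the same inner products with $\X_1,\ldots,\X_m$. Every solution of \eqref{eq:pen} with a weighted latent norm and $\lambda>0$ is a latent solution. This holds for any loss and any labels, and also when only part of the sample is used for training. In particular, the definition covers mode-wise cross validation and any data-dependent choice of $\lambda$ and $\omega$.

For separable $\Sigma$, let $e_k$ be the leading unit eigenvector of $\Sigma_k$, and put $P_\perp=\prod_k(I-e_ke_k^\top)$. This projection deletes one slice in each mode.

\begin{thm}\label{thm:blind}
Let $\Sigma$ be separable with $g=1-\max_k\mu_{k,2}>0$. With probability at least $1-\delta$, every latent solution satisfies
\[
\|P_\perp\hat\W\|_\Sigma\leq\varepsilon\,\|\hat\W\|_\Sigma,\qquad\text{where}\quad
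\varepsilon=\frac{C}{g\delta}\max_k\sqrt{\frac{m+d_k}{d_{\backslash k}}}.
\]
\end{thm}

Thus, when $\varepsilon$ is small, the estimate is concentrated on the $K$ slices of largest variance, whether or not they carry information about the labels. This leads to the following separation.

\begin{cor}\label{cor:class}
In the power-law model with $0<a<1$, let $y=\sign\langle\W^0,\X\rangle$, where $\|\W^0\|_\Sigma=1$, $P_\perp\W^0=\W^0$, and $\|\W^0\|_{\ov}$ is bounded. Let $n\to\infty$ with
\begin{equation}\label{eq:window}
n^{1-a}+n^{K(1-a)-1}\ll m\ll n^{(K-1)(1-a)}.
\end{equation}
\begin{enumerate}
\item[(i)] For the overlapped norm, the logistic loss, and a suitable $B_0$, the expected classification error of the solution of \eqref{eq:con} tends to $0$.
\item[(ii)] With probability tending to one, all classifiers $\sign(\langle\hat\W,\X\rangle+b)$, where $\hat\W$ is a latent solution and $b\in\mathbb{R}$, have error at least $1/2-o(1)$.
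\end{enumerate}
The upper end of \eqref{eq:window} is sharp: if $m\gg n^{(K-1)(1-a)}$, then (i) also holds for the latent trace norm.
\end{cor}

The range \eqref{eq:window} is polynomially wide for every $a\in(0,1)$. For $K=3$ and $a=1/2$, it is $\sqrt n\ll m\ll n$. An admissible $\W^0$ is the normalized product of the second eigenvectors. For this tensor and $1-2/K<a<1-1/(K-1)$, Corollary~\ref{cor:reg} and Theorem~\ref{thm:blind} apply together. From $1.01\,p$ noiseless regression samples, with high probability, the overlapped norm returns $\W^0$ exactly, while the predictions of every latent solution are asymptotically uncorrelated with the response.

\section{Conclusion and Future Work}
We have shown that the comparison between tensor norms depends on the covariance of the covariates, in addition to the ranks and the mode dimensions. The overlapped trace norm can distribute the variance of the covariates among the modes, and its cost is the core density. For aligned tensors that are low-rank in every mode, it can therefore beat each of its components polynomially and reach the parameter count. Our results do not contradict the advantage of the latent norms when only one mode has low rank.

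Several questions remain. The bounds in Theorem~\ref{thm:main} differ by a factor $\kappa$, and although \eqref{eq:kappa} shows that this factor can be needed, we do not know the threshold for every poorly aligned tensor. Our guarantee with noise uses the ideal radius $B_0$, and it would be useful to extend it to a radius chosen from the data. Finally, our analysis is limited to Gaussian covariates, and we have not tested whether it accounts for the EEG results of \citet{wts15}. Estimating the core density of such data would be a way to find out.

\appendix
\section*{Appendix A}
In this appendix, we prove the results of Section~3. We start with a consequence of a theorem of \citet{kmr}.

\begin{lem}\label{lem:gauss}
Let $M$ be a centered Gaussian matrix with $S=\E MM^\top$. Suppose that $\E(u^\top Mv)^2\leq u^\top\Gamma u$ for all $u$ and all unit $v$, where $0\preceq\Gamma\preceq I$. Let $M(\alpha)=\sum_{i=1}^m\alpha_iM_i$ for independent copies $M_i$ of $M$, and let $h=m+\tr\Gamma$. Then
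\[
\E\sup_{\|\alpha\|_2=1}\|M(\alpha)M(\alpha)^\top-S\|_{\op}\lesssim\sqrt{h\|S\|_{\op}}+h .
\]
In particular, $\E\|M\|_{\op}^2\lesssim\|S\|_{\op}+1+\tr\Gamma$.
\end{lem}

\textit{Proof of Lemma~\ref{lem:gauss}}:
Let $z$ be a standard Gaussian vector. Let $\mathsf B$ be a set of matrices with Frobenius radius $\rho_{\F}$, spectral radius $\rho_{\op}$ (the largest values of the two norms on $\mathsf B$), and Talagrand functional $\gamma=\gamma_2(\mathsf B,\|\cdot\|_{\op})$. Integrating the tail bound in Theorem~3.1 of \citet{kmr} gives
\begin{equation}\label{eq:kmr}
\E\sup_{B\in\mathsf B}\big|\|Bz\|_2^2-\|B\|_{\F}^2\big|\lesssim\gamma^2+\gamma\rho_{\F}+\rho_{\F}\rho_{\op}.
\end{equation}
Express $M_1,\ldots,M_m$ as linear functions of $z$, and write $M(\alpha)^\top u=B_{\alpha,u}z$ for unit $\alpha$ and $u$. Then $\|B_{\alpha,u}\|_{\F}^2=u^\top Su$, so the left side of \eqref{eq:kmr} is the quantity to be bounded. We have $\|B_{\alpha,u}\|_{\op}\leq1$ and
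\[
\|B_{\alpha,u}-B_{\alpha',u'}\|_{\op}^2=\sup_{\|v\|_2=1}\sum_i\E\big((\alpha_iu-\alpha_i'u')^\top Mv\big)^2
\leq\|\Gamma^{1/2}(u\alpha^\top-u'\alpha'^\top)\|_{\F}^2 .
\]
The right side is the squared canonical metric of the process $u^\top\Gamma^{1/2}G\alpha$, where $G$ is a standard Gaussian matrix. The majorizing measure theorem and Chevet's inequality give $\gamma\lesssim\E\|\Gamma^{1/2}G\|_{\op}\lesssim\sqrt h$. Substituting into \eqref{eq:kmr} proves the first claim. The second is the case $m=1$.
\QEDB

\textit{Proof of Lemma~\ref{lem:risk}}:
The expected excess risk is at most the expected supremum, over the ball, of the risk minus the empirical risk. By symmetrization and contraction, this is at most $(2\Lambda B_0/m)\,\E\|\sum_i\sigma_i\X_i\|_{\star^*}$ with independent random signs $\sigma_i$. The sum has the law of $\sqrt m\,\X$.
\QEDB

\textit{Proof of Theorem~\ref{thm:width}}:
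For $A_k\succ0$ with $\sum_k\tr A_k\leq1$, write $H=(\sum_kA_k^{-1})^{-1}$. All of these operators are diagonal in the product of the eigenbases of the $A_k$.

We first compare $\tau$ with $D$. Let $J_k^t$ be the spectral projection of $A_k$ for the interval $(t,\infty)$. On a product eigenvector with eigenvalues $a_1,\ldots,a_K$, the eigenvalue of $H$ is at most $\min_ka_k$. Hence $H\preceq\int_0^\infty J_1^t\cdots J_K^t\,dt$, and
\[
\tr(\Sigma H)\leq D\int_0^\infty\sum_k\rank J_k^t\,dt=D\sum_k\tr A_k\leq D .
\]
Conversely, let $s$ and $J_k$ attain \eqref{eq:D}, and take $A_k=(1-\epsilon)J_k/(Ks)+\epsilon I/(Kn_k)$. Then $H\succeq(1-\epsilon)J_1\cdots J_K/(K^2s)$. Letting $\epsilon\to0$ gives $\tau\geq D/K^2$.

Next, for any decomposition $\X=\sum_k\M^{(k)}$,
\[
\max_k\|M^{(k)}_{(k)}\|_{\op}^2\geq\sum_k\langle\M^{(k)},A_k\M^{(k)}\rangle\geq\langle\X,H\X\rangle .
\]
The second step is the Cauchy--Schwarz inequality in each coordinate of the product eigenbasis. Taking expectations gives $w_{\ov}^2\geq\tau$.

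For the upper bound, let $L=(L_1,\ldots,L_K)$ range over tuples of positive semidefinite operators on the whole tensor space with $\sum_kL_k=I$. Let $A=(A_1,\ldots,A_K)$ range over tuples with $A_k\succeq0$ and $\sum_k\tr A_k\leq1$. Put $S_k(L)=\E\,(L_k\X)_{(k)}(L_k\X)_{(k)}^\top$ and
\begin{equation}\label{eq:phi}
\Phi(L,A)=\sum_k\tr\big(A_kS_k(L)\big)=\sum_k\|A_k^{1/2}L_k\Sigma^{1/2}\|_{\F}^2=\tr\Big(\Sigma\sum_kL_kA_kL_k\Big).
\end{equation}
Both domains are compact and convex, and $\Phi$ is convex in $L$ and linear in $A$. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\min_L\max_k\|S_k(L)\|_{\op}=\max_A\min_L\Phi(L,A).
\end{equation}
If all $A_k$ are nonsingular, the choice $L_k=A_k^{-1}H$ is feasible and gives $\sum_kL_kA_kL_k=H$. By continuity, the right side of \eqref{eq:minimax} is at most $\tau$. Fix $L$ attaining the left side. Since $L_k\Sigma L_k\preceq I$, Lemma~\ref{lem:gauss} applies to $(L_k\X)_{(k)}$ with $\Gamma=I$ and $m=1$. It gives
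\[
w_{\ov}^2\leq\E\max_k\|(L_k\X)_{(k)}\|_{\op}^2\leq\tau+C(\sqrt{n\tau}+n),
\]
which proves the claim.
\QEDB

\textit{Proof of Theorem~\ref{thm:sep}}:
The norms are invariant under orthogonal changes of basis in each mode. We may therefore assume that the entries of $\X$ are independent, with variances $\prod_k\mu_{k,i_k}$.

Assign the entry $(i_1,\ldots,i_K)$ to the first mode $k$ for which $i_k=\max_ji_j$. Let $\X^{(k)}$ keep the entries assigned to $k$ and be zero elsewhere, so that $\X=\sum_k\X^{(k)}$. For $M=X^{(k)}_{(k)}$, the matrix $\E MM^\top$ is diagonal. Its $i$th diagonal entry is at most
\[
\mu_{k,i}\prod_{j\neq k}d_j(i)\leq\frac1i\prod_jd_j(i)\leq D .
\]
Lemma~\ref{lem:gauss} with $\Gamma=\Sigma_k$ gives $\E\|M\|_{\op}^2\lesssim D+d_k$, and summing over $k$ bounds $w_{\ov}^2$ from above.

Theorem~\ref{thm:width} gives $w_{\ov}^2\geq D/K^2$. Let $x$ be the mode-$k$ fiber of $\X$ whose other indices equal one. The tensor that keeps only this fiber has overlapped norm $K\|x\|_2$ and inner product $\|x\|_2^2$ with $\X$. Hence $w_{\ov}^2\geq\E\|x\|_2^2/K^2=d_k/K^2$.

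Finally, the matrices $\E X_{(k)}X_{(k)}^\top$ and $\E X_{(k)}^\top X_{(k)}$ have spectral norms $d_{\backslash k}$ and $d_k$. Jensen's inequality and Lemma~\ref{lem:gauss} give $\E\|X_{(k)}\|_{\op}^2\asymp d_k+d_{\backslash k}$, and the formula for $w_\omega$ follows.
\QEDB

\section*{Appendix B}
In this appendix, we prove the results of Section~4. We write $\X=\Sigma^{1/2}\G$ with $\G$ standard Gaussian.

\medskip
\textit{Proof of Lemma~\ref{lem:phase}}:
The substitution $\W\mapsto\Sigma^{1/2}\W$ turns the design into a standard Gaussian $m\times N$ matrix $G$. The closure $\mathsf D$ of the descent cone of the transformed norm is the polar of $\Sigma^{-1/2}\mathsf N$. So $m_\star=\E\|\mathrm{proj}_{\mathsf D}\,\G\|_{\F}^2$ is its statistical dimension, and the first statement is Theorem~7.1 of \citet{almt}.

For the second, the vector $x=\Sigma^{1/2}(\hat\W-\W^0)$ lies in $\mathsf D$ and satisfies $\|Gx-\nu\|_2\leq\|\nu\|_2$. Hence
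\[
\|Gx\|_2^2\leq2\langle G^\top\nu,x\rangle\leq2\|x\|_2\,\|\mathrm{proj}_{\mathsf D}(G^\top\nu)\|_2 .
\]
By the escape theorem of \citet{gordon}, $\|Gx\|_2\geq(\sqrt{m-1}-\sqrt{m_\star}-t)\|x\|_2$ on all of $\mathsf D$, except with probability $e^{-t^2/2}$. By Gaussian concentration, $\|\mathrm{proj}_{\mathsf D}(G^\top\nu)\|_2\leq\|\nu\|_2(\sqrt{m_\star}+t)$, except with the same probability. Combining the three inequalities proves the bound.
\QEDB

\textit{Proof of Theorem~\ref{thm:main}}:
We proceed in five steps.

\emph{Step 1: the subdifferential.}
Let $Q_k$ be the operator that multiplies $W_{(k)}$ on the right by the orthogonal projection onto the row space of $W^0_{(k)}$, and put $\Pi_k=(I-P_k)(I-Q_k)$. Let $\mathcal E^{(k)}$ be the tensor whose mode-$k$ unfolding is obtained from $W^0_{(k)}$ by replacing the nonzero singular values with ones, and put $\mathcal E=\sum_k\mathcal E^{(k)}$. By \citet{watson} and the sum rule, the subgradients of the overlapped norm at $\W^0$ are the tensors
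\begin{equation}\label{eq:subdiff}
\mathcal E+\sum_k\Z^{(k)}\qquad\text{with}\quad\Pi_k\Z^{(k)}=\Z^{(k)},\quad\|Z^{(k)}_{(k)}\|_{\op}\leq1 .
\end{equation}
Since $P\mathcal E=\mathcal E$ and $\|\mathcal E\|_{\F}\leq K\sqrt r$, we have $\|\mathcal E\|_{\Sigma^{-1}}^2\leq K^2\kappa r$.

For $\Omega\subseteq\{1,\ldots,K\}$, call the range of $\prod_{k\in\Omega}(I-P_k)\prod_{k\notin\Omega}P_k$ the \emph{block} $\Omega$. The blocks form an orthogonal decomposition of the tensor space. Because $Q_k\preceq\prod_{j\neq k}P_j$, the projection $\Pi_k$ preserves each block and acts on it as
\[
0\ \text{ if }k\notin\Omega,\qquad I-Q_k\ \text{ if }\Omega=\{k\},\qquad I\ \text{ if }k\in\Omega\text{ and }|\Omega|\geq2 .
\]
Thus the $\Pi_k$ commute. Their common kernel $T$ is the orthogonal sum of the range of $P$ and the ranges of the $(I-P_k)Q_k$, so $\dim T=p$.

\emph{Step 2: reduction to a splitting problem.}
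For $\Y\in T^\perp$, put
\[
\theta(\Y)=\min\Big\{\max_k\|Z^{(k)}_{(k)}\|_{\op}:\ \Y=\sum_k\Z^{(k)},\ \Pi_k\Z^{(k)}=\Z^{(k)}\Big\}.
\]
By \eqref{eq:subdiff}, $\theta(\Y)\mathcal E+\Y\in\mathsf N$. Let $\G'$ be the orthogonal projection of $\G$ onto $\Sigma^{1/2}T$, and from now on let $\Y=\Sigma^{1/2}(\G-\G')$. Then $\Y$ lies in $T^\perp$, is independent of $\G'$, and is Gaussian with covariance $\Sigma'\preceq\Sigma$. Using $\Z=\theta(\Y)\mathcal E+\Y$ in \eqref{eq:mstar}, we obtain
\begin{equation}\label{eq:reduce}
m_{\ov}\leq\E\|\G'-\theta(\Y)\Sigma^{-1/2}\mathcal E\|_{\F}^2\leq p+K^2\kappa r\,\E\theta(\Y)^2,
\end{equation}
since the cross term has mean zero.

\emph{Step 3: proof of \eqref{eq:upA}.}
We repeat the minimax argument of Theorem~\ref{thm:width}, but now mode $k$ may not use the range of $P_k$. Let $L$ range over tuples of positive semidefinite operators that commute with every $P_j$ and satisfy
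\[
P_kL_k=0,\qquad\sum_kL_k=I-P .
\]
This set is compact and convex, and the construction below shows that it is nonempty. Each $L_k$ preserves the blocks and vanishes on those with $k\notin\Omega$. Consequently it is the identity on the block $\{k\}$. The component of $\Y$ in that block is fixed by $\Pi_k$, because $\Y\in T^\perp$. Hence $\Pi_kL_k\Y=L_k\Y$. Since $\sum_kL_k\Y=\Y$, we get
\begin{equation}\label{eq:thetaL}
\theta(\Y)\leq\max_k\|(L_k\Y)_{(k)}\|_{\op}.
\end{equation}

Define $S_k(L)$ and $\Phi$ as in \eqref{eq:phi}, with $\Y$ and $\Sigma'$ in place of $\X$ and $\Sigma$. Then \eqref{eq:minimax} holds for the new domain, and we bound its right side. Fix $A$. Replacing $A_k$ by $(I-P_k)A_k(I-P_k)$ does not change $\Phi$ or increase $\tr A_k$, so we may assume $A_kP_k=0$. Choose a common orthonormal eigenbasis of $A_k$ and $P_k$. Give a basis vector the \emph{height} $\infty$ if it lies in the range of $P_k$, and otherwise its eigenvalue under $A_k$. Assign each product basis vector outside the range of $P$ to the first mode in which its height is smallest. Let $L_k$ project onto the span of the vectors assigned to $k$. This $L$ is feasible, and comparing eigenvalues gives
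\[
\sum_kL_kA_kL_k=\int_0^\infty\Big(\prod_k(P_k+J_k^t)-P\Big)\,dt,
\]
where $J_k^t$ is again the spectral projection of $A_k$ for $(t,\infty)$.

Put $s=s(t)=\sum_k\rank J_k^t$, so that $\int_0^\infty s(t)\,dt\leq1$. If $s\geq r$, the trace of $\Sigma'$ against the integrand is at most $D(r+s)\leq2Ds$, by \eqref{eq:D} and $\Sigma'\preceq\Sigma$. If $s<r$, the integrand is a projection of rank at most $s(r+s)^{K-1}$, and $\Sigma'\preceq I$ bounds the trace by $(2r)^{K-1}s$. Therefore $\Phi(L,A)\leq2D+(2r)^{K-1}$.

By \eqref{eq:minimax}, a single $L$ satisfies $\|S_k(L)\|_{\op}\leq2D+(2r)^{K-1}$ for all $k$. Lemma~\ref{lem:gauss} with $\Gamma=I$ and \eqref{eq:thetaL} give $\E\theta(\Y)^2\lesssim D+r^{K-1}+n$. With \eqref{eq:reduce}, this proves \eqref{eq:upA}.

\emph{Step 4: proof of \eqref{eq:upB}.}
Write $\Y=\sum_k\Y^{(k)}$ with $\|Y^{(k)}_{(k)}\|_{\op}\leq h$, where $h=\|\Y\|_{\ov^*}$. Let $\Pi=I-\prod_k(I-\Pi_k)$ be the projection onto $T^\perp$. We have $I=\Pi_k+(I-P_k)Q_k+P_k$, and $\Pi$ annihilates the middle term. Hence
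\[
\Y=\Pi\Y=\sum_k\Pi_k\Y^{(k)}+\mathcal F,\qquad\text{where}\quad\mathcal F=\Pi\sum_kP_k\Y^{(k)}.
\]
The mode-$k$ unfolding of $P_k\Y^{(k)}$ has rank at most $r$ and spectral norm at most $h$, so $\|\mathcal F\|_{\F}\leq K\sqrt r\,h$. The tensors
\[
\Z^{(k)}=\Pi_k\Y^{(k)}+\Pi_k\prod_{j<k}(I-\Pi_j)\,\mathcal F
\]
sum to $\Y$ and are fixed by the respective $\Pi_k$. As $\Pi_k$ does not increase the spectral norm of the mode-$k$ unfolding, we obtain $\theta(\Y)\leq(1+K\sqrt r)h$. Since $\Y=\E[\X\mid\Y]$, Jensen's inequality gives $\E h^2\leq w_{\ov}^2$. With \eqref{eq:reduce}, this proves \eqref{eq:upB}.

\emph{Step 5: lower bounds.}
By \eqref{eq:subdiff}, $\mathsf N$ lies in $T^\perp+\mathbb{R}\mathcal E$, which has codimension $p-1$. Hence $m_{\ov}\geq p-1$.

Let $J=J_1\cdots J_K$ be a product of projections of rank at most $s$. Let $\Z$ attain the minimum in \eqref{eq:mstar}, and put $\zeta=\|\X-\Z\|_{\Sigma^{-1}}$ and $t=\|\Z\|_{\ov^*}$. From $\|J\Z\|_{\F}^2=\langle\Z,J\Z\rangle\leq t\|J\Z\|_{\ov}$ we get $\|J\Z\|_{\F}\leq K\sqrt s\,t$. Since $\Z\in\mathsf N$, we also have $\langle\Z,\W^0\rangle=t\|\W^0\|_{\ov}$. Therefore
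\[
\|J\X\|_{\F}\leq K\sqrt s\,t+\|J\Sigma^{1/2}\|_{\op}\,\zeta,\qquad
t\,\|\W^0\|_{\ov}\leq|\langle\X,\W^0\rangle|+\|\W^0\|_\Sigma\,\zeta .
\]
Eliminating $t$ and taking $L_2$ norms, with $\E\zeta^2=m_{\ov}$, gives
\begin{equation}\label{eq:local}
\sqrt{\tr(\Sigma J)}\leq\bigg(\|J\Sigma^{1/2}\|_{\op}+\frac{K\sqrt s\,\|\W^0\|_\Sigma}{\|\W^0\|_{\ov}}\bigg)\big(1+\sqrt{m_{\ov}}\big).
\end{equation}
Let $s$ and $J$ attain \eqref{eq:D}. The left side is $\sqrt{sD}$, and the first factor on the right is at most $1+\sqrt{s/r_{\mathrm e}}$. Thus
\[
2(1+m_{\ov})\geq(1+\sqrt{m_{\ov}})^2\geq\tfrac14D\min(s,r_{\mathrm e}),
\]
which completes the proof of \eqref{eq:low}. Finally, $sD=\tr(\Sigma J)\leq s^K$. So $D\geq r^{K-1}$ implies $s\geq r\geq r_{\mathrm e}$, and the last claim follows.
\QEDB

\textit{Proof of Theorem~\ref{thm:latent}}:
Let $\W=\sum_k\W^{(k)}$ be an optimal decomposition of a nonzero tensor, and let $\V$ be a subgradient of $\|\cdot\|_\omega$ at $\W$. Then $\|\V\|_{\omega^*}\leq1$ and $\langle\V,\W\rangle=\|\W\|_\omega$. So H\"older's inequality is tight in every term:
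\begin{equation}\label{eq:holder}
\|V_{(k)}\|_{\op}=\omega_k,\qquad\langle\V,\W^{(k)}\rangle=\omega_k\|W^{(k)}_{(k)}\|_{\mathrm{tr}}\qquad\text{whenever }\W^{(k)}\neq0 .
\end{equation}
Apply this to $\W^0$, and fix $k$ with $\W^{(k)}\neq0$. For every subgradient $\V$, the matrix $V_{(k)}/\omega_k$ is a subgradient of the trace norm at the fixed nonzero matrix $W^{(k)}_{(k)}$. Hence $\mathsf N$ lies in a fixed subspace of dimension at most $(n_k-1)(n_{\backslash k}-1)+1\leq N-q+1$. This gives $m_\omega\geq q-1$. If $\W^0$ solves \eqref{eq:bp}, the span of the $\X_i$ contains a subgradient, which is nonzero. For $m\leq q-1$, that span almost surely meets the fixed subspace only at zero.
\QEDB

\textit{Proof of Corollary~\ref{cor:reg} and of \eqref{eq:kappa}}:
For bounded $r$, we have $p=n\sum_kr_k+O(1)$. The order of $m_{\ov}$ follows from \eqref{eq:power}, \eqref{eq:upA}, and \eqref{eq:low}, and the bound on $m_\omega$ follows from Theorem~\ref{thm:latent}. If $a>1-2/K$, Theorem~\ref{thm:sep} gives $w_{\ov}^2=o(n)$. Then \eqref{eq:upB} and \eqref{eq:low} give $m_{\ov}=p+o(n)$.

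For \eqref{eq:kappa}, use \eqref{eq:local} with $s=n$, where $J_k$ projects onto the eigenvectors of index greater than $n/2$. Then $\tr(\Sigma J)\gtrsim n^{K(1-a)}$ and $\|J\Sigma^{1/2}\|_{\op}\lesssim n^{-aK/2}\leq\kappa^{-1/2}$. Also $K\|\W^0\|_\Sigma/\|\W^0\|_{\ov}=\kappa^{-1/2}$. The first factor on the right of \eqref{eq:local} is therefore at most $C\sqrt{n/\kappa}$, and \eqref{eq:kappa} follows.
\QEDB

\section*{Appendix C}
In this appendix, we prove the results of Section~5.

\medskip
\textit{Proof of Theorem~\ref{thm:blind}}:
Let $\eta=\max_k\sqrt{(m+d_k)/d_{\backslash k}}$. Since $P_\perp$ commutes with $\Sigma$, we always have $\|P_\perp\hat\W\|_\Sigma\leq\|\hat\W\|_\Sigma$, so we may assume $\eta\leq1$. Put $\V(\alpha)=\sum_i\alpha_i\X_i$ and
\[
\xi=\max_k\sup_{\|\alpha\|_2=1}\big\|d_{\backslash k}^{-1}\,V(\alpha)_{(k)}V(\alpha)_{(k)}^\top-\Sigma_k\big\|_{\op}.
\]
Lemma~\ref{lem:gauss} with $M=X_{(k)}$, $\Gamma=\Sigma_k$, and $S=d_{\backslash k}\Sigma_k$ gives $\E\xi\lesssim\eta$. By Markov's inequality, it suffices to show that every nonzero latent solution satisfies
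\begin{equation}\label{eq:det}
\|P_\perp\hat\W\|_\Sigma\leq\frac{2K\xi}{g}\|\hat\W\|_\Sigma .
\end{equation}
This is trivial if $\xi\geq g/2$, so let $\xi<g/2$.

Let $\hat\W=\sum_k\W^{(k)}$ be an optimal decomposition for the corresponding weights. By optimality of $\hat\W$, a positive multiple of $\V(\alpha)$ is a subgradient at $\hat\W$ for some unit $\alpha$. By \eqref{eq:holder}, the columns of $W^{(k)}_{(k)}$ lie in the leading eigenspace of
\[
d_{\backslash k}^{-1}\,V(\alpha)_{(k)}V(\alpha)_{(k)}^\top=\Sigma_k+\Delta_k,\qquad\|\Delta_k\|_{\op}\leq\xi .
\]
By Weyl's inequality, the leading eigenvalue $\rho$ is simple and at least $1-\xi$. Let $u_k$ be a corresponding unit eigenvector. Projecting $(\rho I-\Sigma_k)u_k=\Delta_ku_k$ onto the orthogonal complement of $e_k$ gives
\[
\sin\angle(u_k,e_k)\leq\frac{\xi}{g-\xi}\leq\frac{2\xi}{g}.
\]
Let $v_k$ be the unit vector in the direction of $\Sigma_k^{1/2}u_k$. The matrix $\Sigma_k^{1/2}$ fixes $e_k$ and contracts its orthogonal complement, so $\|v_kv_k^\top-e_ke_k^\top\|_{\op}=\sin\angle(v_k,e_k)\leq2\xi/g$.

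All mode-$k$ fibers of $\Sigma^{1/2}\W^{(k)}$ are multiples of $v_k$. Hence $P'=\prod_k(I-v_kv_k^\top)$ annihilates $\Sigma^{1/2}\hat\W$. Changing one factor at a time gives $\|P_\perp-P'\|_{\op}\leq2K\xi/g$. Since $\Sigma^{1/2}P_\perp\hat\W=(P_\perp-P')\Sigma^{1/2}\hat\W$, we obtain \eqref{eq:det}.
\QEDB

\textit{Proof of Corollary~\ref{cor:class}}:
The logistic loss is $1$-Lipschitz, and the classification error of $\W$ is at most $R(\W)/\log2$. For $t>0$ and a standard Gaussian variable $z$, we have $R(t\W^0)\leq\E e^{-t|z|}\leq1/t$. Apply Lemma~\ref{lem:risk} to $t\W^0$, with $B_0=t\|\W^0\|_\star$ and $t=m^{1/4}(\|\W^0\|_\star w_\star)^{-1/2}$. The expected error is at most
\[
\frac{3}{\log2}\bigg(\frac{\|\W^0\|_\star^2\,w_\star^2}{m}\bigg)^{1/4}.
\]
Theorem~\ref{thm:sep} and \eqref{eq:power} now give (i). They also give the last claim, because the latent trace norm is at most the overlapped norm.

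For (ii), we have $g=1-2^{-a}$, and \eqref{eq:window} gives $\eta\to0$. Take $\delta=\sqrt\eta$ in Theorem~\ref{thm:blind}, so that $\varepsilon\to0$. On the event of that theorem,
\[
|\langle\hat\W,\Sigma\W^0\rangle|=|\langle P_\perp\hat\W,\Sigma\W^0\rangle|\leq\varepsilon\|\hat\W\|_\Sigma .
\]
If $\hat\W=0$, the classifier is constant and has error $1/2$. Otherwise, for a new covariate $\X$, the jointly Gaussian variables $\langle\hat\W,\X\rangle$ and $\langle\W^0,\X\rangle$ have correlation at most $\varepsilon$ in absolute value. By the inequality of \citet{gebelein}, the same bound holds for the correlation between any square-integrable functions of these two variables. Since $\E y=0$, the prediction $\hat y$ satisfies $\E y\hat y\leq\varepsilon$. Its error is therefore at least $(1-\varepsilon)/2$.
\QEDB

\end{document}
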